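# A Gauss–Markov Theorem for Byzantine Sensors: The Exact Price of a Single State Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without attacks, the least squares estimate of a static state is optimal for every linear functional of that state. This paper asks how much of this property survives when $q$ of $m$ sensors are Byzantine. Performance is measured by the decay rate of the worst-case error probability, as proposed by Ren, Mo, Chen and Johansson. For an $n$-dimensional state, we construct one estimator that keeps at least a fraction $(n+1)/(2n)$ of the optimal rate for every linear functional, every norm and every error threshold. The constant is sharp for all $n$ and all $q\ge1$. In contrast, optimality for the Euclidean error can force an estimator to be arbitrarily inefficient for one coordinate of a planar state. We determine the exact dimension-free trade-off between the two requirements. An example illustrates the results.

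## I. Introduction

A state estimate usually has many users. In a power network, one user watches a line flow, another a bus injection, and a third the total exchange between two areas. When all sensors are honest, their interests do not conflict. By the Gauss–Markov theorem, and its stronger form for Gaussian noise, the best estimate of any functional $v^\top x$ is obtained by inserting the least squares estimate of $x$. The operator can therefore publish one estimate without knowing how it will be used.

Work on estimation with Byzantine sensors generally fixes one loss in advance. Fawzi *et al.* [1] characterized exact recovery in noiseless systems. Pajic *et al.* [2] bounded the error of $\ell_0$ and $\ell_1$ decoders under bounded noise, and Mishra *et al.* [3] treated the squared error under Gaussian noise. The closest work is that of Ren *et al.* [4], who introduced the decay rate of the worst-case probability that the Euclidean error exceeds a threshold $\delta$. They showed that the Chebyshev center of a union of ellipsoids maximizes this rate for a given $\delta$. For a scalar state with identical sensors, they showed that a trimmed mean maximizes it for all $\delta$.

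Estimation of a single functional over a union of convex sets was studied by Cai and Low [5] and by Juditsky and Nemirovski [6]. Their estimators are tailored to the functional, so estimates of different functionals need not come from a common state. For all functionals at once, the best general guarantee we know of comes from the usual analysis of the best-fitting state, as in [2], [7]. That analysis loses a factor $2$ in the error, and hence guarantees $1/4$ of the optimal rate.

In this paper we ask what it costs to serve all users with one state estimate. To our knowledge, this question has not been raised for Byzantine sensors. Our contributions are the following.

1. We give an estimator, computed by a second-order cone program, that attains at least $(n+1)/(2n)$ of the optimal rate for every seminorm and every threshold (Theorem 1). The loss applies only to the part of the variance that is caused by the attack.
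2. We show that the constant is sharp for every $n$ and $q\ge1$ (Theorem 2). There is no loss when $q=1$ and $m=n+2$ (Theorem 3).
3. We determine the exact dimension-free trade-off between the Euclidean criterion of [4] and efficiency for all functionals (Theorem 4). Giving up a fraction $\varepsilon$ of the Euclidean rate secures a fraction $(\varphi^5+o(1))\varepsilon$ of the rate of every functional, and in general no more. Here $\varphi$ is the golden ratio.

The proofs are related to extending a Lipschitz map from a subset of Hilbert space to one more point. Kirszbraun [8] showed that no loss occurs for Hilbert targets. Basso [9, Theorem 1.3] showed that a factor $\sqrt2$ suffices for every Banach target; together with Lemma 2 below, this would give the fraction $1/2$. He also proved the lower bound $\sqrt{2n/(n+1)}$ for the target $\ell_1^n$ when $n+1$ is a power of two [9, Proposition 4.1]. Our geometric additions are the matching upper bound for all $n$-dimensional targets (Lemma 4), a realization of extension problems by sensor networks (Lemma 5), and a sharp extension result for two norms at once (Lemma 7).

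*Organization:* Section II states the model and the questions. Section III constructs the estimator and shows that its constant is sharp. Section IV gives the trade-off. Section V works out an example, and Section VI concludes. Proofs are in the appendices.

*Notations:* The Euclidean norm is $\|\cdot\|$. For a matrix or vector $M$, we write $M_{\mathcal K}$ for the rows indexed by $\mathcal K$. A probability vector has nonnegative entries that sum to one. We put
$$\gamma=\sqrt{\frac{2n}{n+1}},\qquad \varphi=\frac{1+\sqrt5}{2}.$$

## II. Problem Formulation

### A. System Model

We use the model of [4]. The unknown state is $x\in\mathbb R^n$. At time $k$, sensor $i\in\mathcal M=\{1,\dots,m\}$ reports
$$y_i(k)=H_ix+w_i(k)+a_i(k),$$
where $a_i(k)$ is the bias injected by the attacker. The noises $w_i(k)$ are independent centered Gaussian variables, with a known positive variance for each sensor. After rescaling the sensors, we take every variance to be one. Let $H$ be the matrix with rows $H_i$, and let $\bar y(k)\in\mathbb R^m$ be the average of the reports up to time $k$.

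**Assumption 1 (Sparse attack).** The biases vanish outside an unknown set $\mathcal C$ of $q\ge1$ sensors. This set does not change over time, and $q$ is known.

**Assumption 2 ($2q$-observability).** The matrix $H_{\mathcal J}$ has full column rank whenever $|\mathcal J|=m-2q$.

A *system* is a pair $(H,q)$ that satisfies Assumption 2. Our guarantees hold even if the attacker sees all measurements, while our impossibility results use only constant biases. The results therefore hold for every intermediate attacker, including that of [4].

Throughout, $\mathcal I$ ranges over sets of $m-q$ sensors and $\mathcal J$ over sets of $m-2q$ sensors. For $|\mathcal K|\ge m-2q$, let $\Sigma_{\mathcal K}=(H_{\mathcal K}^\top H_{\mathcal K})^{-1}$. Define
$$\sigma_0^2(v)=v^\top\Sigma_{\mathcal M}v,\qquad \sigma^2(v)=\max_{\mathcal J}v^\top\Sigma_{\mathcal J}v,\qquad \bar\sigma=\max_{\|v\|=1}\sigma(v).$$

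### B. Performance Metric

An estimator $f$ maps the reports up to time $k$, possibly at random, to an estimate $\hat x_k\in\mathbb R^n$. For a nonzero seminorm $p$ and $\delta>0$, let
$$e_p(f,k,\delta)=\sup\ \mathbb P\big(p(\hat x_k-x)>\delta\big),$$
where the supremum is over states, compromised sets and attacks. The rate of $f$ and the optimal rate are
$$r_p(f,\delta)=\liminf_{k\to\infty}-\frac{\log e_p(f,k,\delta)}{k},\qquad u_p(\delta)=\sup_f r_p(f,\delta).$$
We write $r_v$ and $u_v$ when $p(z)=|v^\top z|$. Thus $u_v(\delta)$ is the rate available to an estimator dedicated to $v^\top x$. We omit the subscript for the Euclidean norm, which gives the quantities $r(f,\delta)$ and $u(\delta)$ of [4].

**Definition 1.** The *Gauss–Markov efficiency* of $f$ is
$$\eta(f)=\inf_{v\ne0,\ \delta>0}\frac{r_v(f,\delta)}{u_v(\delta)}.$$

In the attack-free model, least squares has efficiency one.

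### C. Problems of Interest

1. *Performance limit.* What efficiency can be guaranteed in every system of dimension $n$?
2. *Estimator design.* Which estimator provides this guarantee?
3. *Compatibility.* What efficiency remains if the Euclidean rate must be optimal or nearly optimal?

## III. One Estimator for All Functionals

### A. Explanations and Dedicated Estimators

Following [4], the *inconsistency* of a state $x$ with a vector $y\in\mathbb R^m$ is
$$d_x(y)=\tfrac12\min_{\mathcal I}\|(y-Hx)_{\mathcal I}\|^2.$$
The next lemma extends the principle behind [4, Theorem 2] to several losses at once.

**Lemma 1.**

1. Let $V>0$. Suppose a Borel map $\tilde f$ satisfies $p(\tilde f(y)-x)^2\le 2Vd_x(y)$ for all $x$ and $y$. Then the estimator $\hat x_k=\tilde f(\bar y(k))$ satisfies
$$e_p(f,k,\delta)\le\mathbb P(\chi^2_{m-q}>k\delta^2/V),\qquad r_p(f,\delta)\ge\frac{\delta^2}{2V}.$$
2. Take finitely many states $x_j$, nonzero seminorms $p_j$ and thresholds $\delta_j>0$. Suppose no $z\in\mathbb R^n$ satisfies $p_j(z-x_j)\le\delta_j$ for all $j$. Then, for every $y$ and every estimator $f$, some $j$ satisfies $r_{p_j}(f,\delta_j)\le d_{x_j}(y)$.

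*Proof.* See Appendix A. ∎

**Definition 2.** An *explanation* of $y$ is a triple $(x,w,\mathcal I)$ with $x\in\mathbb R^n$, $w\in\mathbb R^m$ and $(y-Hx-w)_{\mathcal I}=0$. It is *reduced* if $H^\top w=0$.

The least value of $\|w\|^2$ among explanations with state $x$ is $2d_x(y)$.

**Lemma 2.** Let $(x,w,\mathcal I)$ and $(x',w',\mathcal I')$ explain the same $y$, and choose $\mathcal J\subseteq\mathcal I\cap\mathcal I'$. Then, for all $v$,
$$|v^\top(x-x')|^2\le (v^\top\Sigma_{\mathcal J}v)\,\|w-w'\|^2.$$
If both explanations are reduced, $\Sigma_{\mathcal J}$ may be replaced by $\Sigma_{\mathcal J}-\Sigma_{\mathcal M}$.

*Proof.* See Appendix A. ∎

The rate of a dedicated estimator now follows from a pairwise argument of the kind used in [5], [6].

**Lemma 3.** For $v\ne0$, we have $u_v(\delta)=\delta^2/(2\sigma^2(v))$.

*Proof.* See Appendix A. ∎

If $z$ is a state of least inconsistency with $y$, Lemma 2 gives $|v^\top(z-x)|\le2\sigma(v)\sqrt{2d_x(y)}$. This is the guarantee $1/4$ mentioned in the introduction.

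### B. Estimator Based on Convex Hulls of Ellipsoids

We improve on this guarantee by averaging explanations, with weights that do not depend on $v$.

**Lemma 4.** For any points $w_0,\dots,w_n$ of a Euclidean space, there is a probability vector $\lambda$ such that
$$\sum_{i=0}^n\lambda_i\|w_i-w_j\|\le\gamma\|w_j\|\qquad\text{for all }j.$$

*Proof.* See Appendix B. ∎

For each $\mathcal I$, let $\hat x_{\mathcal I}=\Sigma_{\mathcal I}H_{\mathcal I}^\top y_{\mathcal I}$ be the least squares estimate from the sensors in $\mathcal I$. Let $\rho_{\mathcal I}=\|y_{\mathcal I}-H_{\mathcal I}\hat x_{\mathcal I}\|$ be its residual norm. Put
$$S_{\mathcal J}=\Sigma_{\mathcal M}+\gamma^2(\Sigma_{\mathcal J}-\Sigma_{\mathcal M}).$$
For $\mathcal J\subseteq\mathcal I$ we have $S_{\mathcal J}\succeq\Sigma_{\mathcal J}\succeq\Sigma_{\mathcal I}$. We can therefore define
$$\mathcal Z(y)=\bigcap_{\mathcal I}\Big\{\hat x_{\mathcal I}+\sum_{\mathcal J\subseteq\mathcal I}(S_{\mathcal J}-\Sigma_{\mathcal I})^{1/2}\xi_{\mathcal J}\ :\ \xi_{\mathcal J}\in\mathbb R^n,\ \sum_{\mathcal J\subseteq\mathcal I}\|\xi_{\mathcal J}\|\le\rho_{\mathcal I}\Big\}.\tag{1}$$
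Each set in this intersection is a convex hull of concentric ellipsoids. The estimator $f^\circ$ takes $y=\bar y(k)$ and returns the point of $\mathcal Z(y)$ closest to the ordinary least squares estimate $\Sigma_{\mathcal M}H^\top y$.

**Theorem 1.** The set $\mathcal Z(y)$ is nonempty for every $y$. Let
$$V(v)=\sigma_0^2(v)+\frac{2n}{n+1}\big(\sigma^2(v)-\sigma_0^2(v)\big).$$
Under any attack, and for all $k$ and $t>0$, the estimator $f^\circ$ satisfies
$$\mathbb P\Big(k\,|v^\top(\hat x_k-x)|^2>tV(v)\text{ for some }v\Big)\le\mathbb P(\chi^2_{m-q}>t).\tag{2}$$
In particular, $r_v(f^\circ,\delta)\ge\delta^2/(2V(v))$. Moreover, for every nonzero seminorm $p$ and every $\delta>0$,
$$r_p(f^\circ,\delta)\ge\frac{n+1}{2n}\,u_p(\delta).\tag{3}$$

*Proof.* See Appendix C. ∎

**Remark 1.** By (1), computing $f^\circ$ takes one second-order cone program with $\binom mq\binom{m-q}q$ auxiliary vectors. Its size is polynomial for fixed $q$. The program involves neither a threshold nor a loss function.

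**Remark 2.** Only the excess variance $\sigma^2-\sigma_0^2$ is inflated. If $\sigma_0^2(v)\ge(1-\ell)\sigma^2(v)$ for all $v$, then $\eta(f^\circ)\ge\big(1+\frac{n-1}{n+1}\ell\big)^{-1}$. Highly redundant systems therefore lose little.

### C. Performance Limit

The next lemma shows that any configuration of noise vectors can be produced by a sensor network in which Lemma 2 is essentially the only constraint.

**Lemma 5.** Let $x_0,\dots,x_n\in\mathbb R^n$ be affinely independent, let $w_0,\dots,w_n\in\mathbb R^l$ be distinct, and let $q\ge1$ and $\varepsilon>0$. There are a system with $m=q(n+1)+l$ sensors and a vector $y$ such that $d_{x_j}(y)\le\frac12\|w_j\|^2$ for all $j$, and
$$\sigma(v)\le\max_{i\ne j}\frac{|v^\top(x_i-x_j)|}{\|w_i-w_j\|}+\varepsilon\|v\|\qquad\text{for all }v.\tag{4}$$

*Proof.* See Appendix D. ∎

**Theorem 2.** For all $n,q\ge1$ and $\varepsilon>0$, there are a system with $m=q(n+1)+n$ sensors and nonzero vectors $v_0,\dots,v_n$ with sum zero such that
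$$\min_j\frac{r_{v_j}(f,\delta)}{u_{v_j}(\delta)}\le\frac{n+1}{2n}+\varepsilon$$
for every estimator $f$ and every $\delta>0$. Consequently, for fixed $n$ and $q$,
$$\inf_{\text{systems}}\ \sup_f\ \eta(f)=\frac{n+1}{2n}.$$

*Proof.* See Appendix D. ∎

The quantities $v_j^\top x$ obey a conservation law, and so must their values at any state estimate. Dedicated estimates are free to violate this law, which is why they can do better.

Some redundancy is needed for a loss to occur.

**Theorem 3.** If $q=1$ and $m=n+2$, some estimator has $\eta(f)=1$.

*Proof.* See Appendix E. ∎

For a planar state and $q=1$, the Gauss–Markov property thus holds exactly with four sensors, as in the planar examples of [4]. Five sensors already come arbitrarily close to the worst value $3/4$.

## IV. Trade-off with the Euclidean Criterion

We now require that a fraction $\theta$ of the Euclidean rate be kept. For $\theta\le1/2$, the estimator $f^\circ$ does this in every dimension. For $1/2<\theta\le1$, let $\psi(\theta)$ be the infimum of the following problem in five scalar variables:
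$$\begin{aligned}
\text{minimize}\quad&\frac{\alpha_1^2+\beta_1^2}{(\sqrt2\,s\alpha_1+1-s)^2}\\
\text{subject to}\quad&\alpha_2^2+\beta_2^2<\theta\big(\alpha_2^2+s^2(1-\alpha_2^2)\big),\\
&\alpha_1^2+\alpha_2^2+(\beta_1+\beta_2)^2=1,\\
&\alpha_1,\alpha_2,\beta_1,\beta_2\ge0,\quad 0\le s<1.
\end{aligned}\tag{5}$$
In the proof, $\alpha_i$ and $\beta_i$ are the spread and the offset of two clouds of explanations. The estimate puts weight $s$ on the first cloud.

**Lemma 6.** For $1/2<\theta\le1$,
$$1-\theta\le\psi(\theta)\le\min\{1/2,\ \varphi^5(1-\theta)\}.$$
Moreover, $\psi(\theta)/(1-\theta)\to\varphi^5\approx11.09$ as $\theta\uparrow1$.

*Proof.* See Appendix F. ∎

**Theorem 4.**

1. Let $1/2<\theta<1$. Every system has an estimator $f$ with $r(f,\delta)\ge\theta u(\delta)$ for all $\delta>0$ and with $\eta(f)\ge\psi(\theta)$.
2. Let $1/2<\theta\le1$, $q\ge1$ and $\varepsilon>0$. There is a system in which every estimator with $r(f,\delta)\ge\theta u(\delta)$ for even one $\delta>0$ has $\eta(f)\le\psi(\theta)+\varepsilon$.
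3. For $\theta=1$, the system in part 2 can be taken with $n=2$. In it, every estimator that is optimal at some Euclidean threshold satisfies $r_v(f,\delta')\le\varepsilon u_v(\delta')$ for $v=(0,1)^\top$ and some $\delta'>0$.

*Proof.* See Appendix G. ∎

**Remark 3.** Part 3 applies to the Chebyshev center estimator of [4] and to every other optimal estimator. The inefficiency is thus forced by the Euclidean criterion itself. On the same planar systems, $f^\circ$ keeps $3/4$ of every rate, including the Euclidean one.

## V. Numerical Example

Three lines meet at a junction, so their flows satisfy $x_1+x_2+x_3=0$ and $n=2$. Each line has an accurate meter of variance $1/3$ and a coarse meter of variance $1$. One of the six meters may be compromised.

Suppose the meters retained on line $i$ have total precision $\pi_i$. The least squares estimate of $x_1$ then has precision $\pi_1+\pi_2\pi_3/(\pi_2+\pi_3)$. This equals $6$ when all meters are used. After two deletions its least value is $9/5$, attained at $(\pi_1,\pi_2,\pi_3)=(1,1,4)$. Hence each flow has $\sigma_0^2=1/6$, $\sigma^2=5/9$ and $V=37/54$.

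Now let all accurate meters read $-t/2$ and all coarse meters read $0$. The state $(t,-t/2,-t/2)$ and its two permutations each have inconsistency at most $3t^2/4$. Any estimate whose flows sum to zero has a nonpositive flow. That flow is wrong by at least $t$ under one of the three states. By Lemma 1, letting $t\downarrow\delta$, some flow has rate at most $3\delta^2/4$.

| Method | Rate for the worst of the three flows |
|---|---|
| Three dedicated estimators | $0.9\,\delta^2$ |
| Any state estimator | at most $0.75\,\delta^2$ |
| The estimator $f^\circ$ | at least $\frac{27}{37}\delta^2\approx0.73\,\delta^2$ |

A loss of one sixth is therefore unavoidable even with moderate differences between meters, and $f^\circ$ is within $3\%$ of the best state estimator.

## VI. Conclusion and Future Work

Byzantine sensors break the Gauss–Markov property, but only by a bounded factor. One state estimate can keep $(n+1)/(2n)$ of the optimal rate for all seminorms and thresholds, and no larger constant holds in general. Insisting on exact Euclidean optimality can remove this guarantee entirely.

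Two questions remain. The curve $\psi$ is sharp over all dimensions together, and we have not determined the full curve for a fixed $n$. It is also natural to ask what remains, under attack, of the simultaneous optimality of the Kalman filter.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* For the true state, $2k\,d_x(\bar y(k))$ is at most $k$ times the squared norm of the averaged noise of the honest sensors. The latter quantity has law $\chi^2_{m-q}$. Part 1 follows, since $\log\mathbb P(\chi^2_{m-q}>t)\sim-t/2$ as $t\to\infty$.

For part 2, let $N$ be the number of states, put $d_j=d_{x_j}(y)$, and let $\mathcal I_j$ attain $d_j$. In scenario $j$, the state is $x_j$ and each sensor $i\notin\mathcal I_j$ receives the constant bias $y_i-H_ix_j$. Let $P_j$ be the resulting law of the first $k$ reports. Let $Q$ be the law of $k$ independent $\mathcal N(y,I)$ vectors. We include the estimator's randomness in both laws.

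The events $E_j=\{p_j(\hat x_k-x_j)>\delta_j\}$ cover the sample space. Hence one fixed $j$ has $Q(E_j)\ge1/N$ for infinitely many $k$. Under $Q$, the variable $\log(dP_j/dQ)$ has mean $-kd_j$ and variance $2kd_j$. By Chebyshev's inequality, it is at least $-kd_j-2\sqrt{Nkd_j}$ outside an event of probability at most $1/(2N)$. For infinitely many $k$, therefore,
$$P_j(E_j)\ge\frac1{2N}\exp\big(-kd_j-2\sqrt{Nkd_j}\big).$$
This gives $r_{p_j}(f,\delta_j)\le d_j$. ∎

*Proof of Lemma 2.* Let $g\in\mathbb R^m$ equal $H_{\mathcal J}\Sigma_{\mathcal J}v$ on $\mathcal J$ and zero elsewhere. Then $H^\top g=v$ and $\|g\|^2=v^\top\Sigma_{\mathcal J}v$. The vector $H(x-x')+w-w'$ vanishes on $\mathcal J$, so
$$v^\top(x-x')=-g^\top(w-w').$$
The first claim follows from the Cauchy–Schwarz inequality. For reduced explanations, we may replace $g$ in this identity by $g-H\Sigma_{\mathcal M}v$. That vector has squared norm $v^\top(\Sigma_{\mathcal J}-\Sigma_{\mathcal M})v$. ∎

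*Proof of Lemma 3.* Fix $y$, and consider the intervals with center $v^\top x$ and radius $\sigma(v)\sqrt{2d_x(y)}$, for $x\in\mathbb R^n$. By Lemma 2, any two of them intersect. The supremum $t(y)$ of their left endpoints thus lies in all of them. The function $t$ is lower semicontinuous, hence Borel. Lemma 1, applied to $\tilde f(y)=t(y)v/\|v\|^2$, gives $u_v(\delta)\ge\delta^2/(2\sigma^2(v))$.

The converse uses the two-point construction of [4, Lemma 7]. Let $\mathcal J$ attain $\sigma(v)$, take $\delta'>\delta$, and put $x_\pm=\pm\delta'\Sigma_{\mathcal J}v/\sigma^2(v)$. Split $\mathcal M\setminus\mathcal J$ into two sets of size $q$. Let $y$ equal $Hx_+$ on the first set, $Hx_-$ on the second, and zero on $\mathcal J$. Then $v^\top x_\pm=\pm\delta'$ and $d_{x_\pm}(y)\le\delta'^2/(2\sigma^2(v))$. Apply part 2 of Lemma 1 and let $\delta'\downarrow\delta$. ∎

## Appendix B: Proof of Lemma 4

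We use the following form of the minimax theorem [10]. If the maximum of finitely many continuous convex functions is positive everywhere on a simplex, then so is some fixed convex combination of them.

It therefore suffices to show that, for all weights $\mu_j\ge0$, some index $i$ satisfies
$$\sum_j\mu_j\|w_i-w_j\|\le\gamma\sum_j\mu_j\|w_j\|.\tag{6}$$
By continuity we may assume that all $\mu_j>0$.

As in the comparison of stars with Steiner stars [11], translate the points so that the origin minimizes $z\mapsto\sum_j\mu_j\|w_j-z\|$. This leaves the left side of (6) unchanged and does not increase the right side. If now some $w_i=0$, then (6) holds because $\gamma\ge1$. Otherwise put $\rho_j=\|w_j\|>0$. Stationarity gives $\sum_j\mu_jw_j/\rho_j=0$.

Let $\nu$ be the probability vector proportional to $(\mu_j/\rho_j)_j$, so that $\sum_j\nu_jw_j=0$. Rescale the points and the weights so that $\sum_j\nu_j\rho_j^2=1$ and $\mu_j=\nu_j\rho_j$. The right side of (6) is now $\gamma$. The numbers $\pi_j=\nu_j\rho_j^2$ form a probability vector, and
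$$\sum_j\nu_j\|w_i-w_j\|^2=1+\rho_i^2=1+\pi_i/\nu_i.$$
The term $j=i$ on the left of (6) vanishes. The Cauchy–Schwarz inequality over $j\ne i$ therefore gives
$$\Big(\sum_j\mu_j\|w_i-w_j\|\Big)^2\le(1-\pi_i)\Big(1+\frac{\pi_i}{\nu_i}\Big).$$

Write $\gamma^2=1+c$, where $c=(n-1)/(n+1)$. If (6) failed for every $i$, the last bound would give $\nu_i<h(\pi_i)$ for every $i$, where
$$h(t)=\frac{t(1-t)}{c+t}=1+c-t-\frac{c(1+c)}{c+t}.$$
The function $h$ is concave for $t>0$. Summing over $i$ yields
$$1<\sum_{i=0}^nh(\pi_i)\le(n+1)\,h\Big(\frac1{n+1}\Big)=1,$$
which is a contradiction. ∎

## Appendix C: Proof of Theorem 1

Define
$$\tau_{\mathcal I}^2(v)=\max_{\mathcal J\subseteq\mathcal I}v^\top(\Sigma_{\mathcal J}-\Sigma_{\mathcal M})v,\qquad V_{\mathcal I}(v)=\sigma_0^2(v)+\gamma^2\tau_{\mathcal I}^2(v).$$
Note that $V_{\mathcal I}(v)\le V(v)$.

*Part I: Description of $\mathcal Z(y)$.* We claim that $z\in\mathcal Z(y)$ if and only if
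$$|v^\top(z-x)|^2\le V_{\mathcal I}(v)\,\|(y-Hx)_{\mathcal I}\|^2\qquad\text{for all }v,\ x,\ \mathcal I.\tag{7}$$
Fix $v$ and $\mathcal I$, and put $b=(v^\top\Sigma_{\mathcal I}v)^{1/2}$, so that $b^2\le V_{\mathcal I}(v)$. Consider the states $x$ with $\|H_{\mathcal I}(x-\hat x_{\mathcal I})\|=t$. They all have $\|(y-Hx)_{\mathcal I}\|^2=\rho_{\mathcal I}^2+t^2$. The largest value of $|v^\top(z-x)|$ among them is $|v^\top(z-\hat x_{\mathcal I})|+bt$. Hence the inequality in (7) holds for all $x$ exactly when
$$|v^\top(z-\hat x_{\mathcal I})|\le\inf_{t\ge0}\Big(\sqrt{V_{\mathcal I}(v)(\rho_{\mathcal I}^2+t^2)}-bt\Big)=\rho_{\mathcal I}\sqrt{V_{\mathcal I}(v)-b^2}.$$
The right side equals $\rho_{\mathcal I}\max_{\mathcal J\subseteq\mathcal I}\|(S_{\mathcal J}-\Sigma_{\mathcal I})^{1/2}v\|$. This is the support function of the set indexed by $\mathcal I$ in (1), translated by $-\hat x_{\mathcal I}$. The claim follows.

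*Part II: Nonemptiness.* To each reduced explanation $(x,w,\mathcal I)$ of $y$, assign the compact convex set
$$\{z:\ |v^\top(z-x)|\le\gamma\tau_{\mathcal I}(v)\|w\|\text{ for all }v\}.$$
Take any $n+1$ reduced explanations $(x_j,w_j,\mathcal I_j)$. Choose $\lambda$ by Lemma 4, and put $z=\sum_i\lambda_ix_i$. By Lemma 2,
$$|v^\top(z-x_j)|\le\tau_{\mathcal I_j}(v)\sum_i\lambda_i\|w_i-w_j\|\le\gamma\tau_{\mathcal I_j}(v)\|w_j\|.$$
So any $n+1$ of the sets intersect. Helly's theorem [12] states that a family of compact convex subsets of $\mathbb R^n$ with this property has a common point. Let $z$ be such a point.

Given $x$ and $\mathcal I$, let $w$ equal $y-Hx$ on $\mathcal I$ and zero elsewhere. Write $w=H\xi+w^\perp$ with $H^\top w^\perp=0$. Then $(x+\xi,w^\perp,\mathcal I)$ is a reduced explanation. Since $|v^\top\xi|\le\sigma_0(v)\|H\xi\|$, we obtain
$$|v^\top(z-x)|\le\gamma\tau_{\mathcal I}(v)\|w^\perp\|+\sigma_0(v)\|H\xi\|\le\sqrt{V_{\mathcal I}(v)}\,\|w\|.$$
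This is (7), so $z\in\mathcal Z(y)$.

*Part III: Performance.* The sets $\mathcal Z(y)$ are nonempty, compact and convex, so the nearest point defining $f^\circ$ is unique. By (7), the set-valued map $\mathcal Z$ has a closed graph. The distance from $\Sigma_{\mathcal M}H^\top y$ to $\mathcal Z(y)$ is thus lower semicontinuous in $y$. It follows that the nearest-point map has a Borel graph, and hence is Borel.

By (7), every $z\in\mathcal Z(y)$ satisfies $|v^\top(z-x)|^2\le2V(v)d_x(y)$ for all $v$ and $x$. The chi-squared bound in the proof of Lemma 1 now gives (2).

A seminorm has the form $p(z)=\max_{v\in\mathcal V}|v^\top z|$ for some compact set $\mathcal V$. Let $v^*$ maximize $\sigma$ on $\mathcal V$. Since $V(v)\le\gamma^2\sigma^2(v)$, Lemmas 1 and 3 give
$$r_p(f^\circ,\delta)\ge\frac{\delta^2}{2\gamma^2\sigma^2(v^*)}=\frac{u_{v^*}(\delta)}{\gamma^2}\ge\frac{u_p(\delta)}{\gamma^2}.$$
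The last step uses $p(z)\ge|v^{*\top}z|$. This proves (3). ∎

## Appendix D: Proofs of Lemma 5 and Theorem 2

Let $\lambda_j(z)=\lambda_j(0)+\ell_j^\top z$ be the barycentric coordinates of $z\in\mathbb R^n$ with respect to $x_0,\dots,x_n$. They sum to one but may be negative. For every $j$ and $z$,
$$z=\sum_{i\ne j}(\ell_i^\top z)(x_i-x_j).\tag{8}$$

*Proof of Lemma 5.* Let $z\mapsto g-Gz$ be the affine map that sends each $x_j$ to $w_j$, and let $T>0$ be large. The system has two kinds of sensors:

- For each $j$, there is a group of $q$ sensors with row $T\ell_j^\top$. Their entries of $y$ are $-T\lambda_j(0)$.
- There are $l$ further sensors, whose rows form $G$. Their entries of $y$ form $g$.

The vector $y-Hx_j$ vanishes on every group other than group $j$, and equals $w_j$ on the last $l$ sensors. Discarding group $j$ shows that $d_{x_j}(y)\le\frac12\|w_j\|^2$.

Now fix $\mathcal J$, and let $\|H_{\mathcal J}z\|\le1$. If $\mathcal J$ meets at least $n$ groups, (8) gives $\|z\|=O(1/T)$.

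Otherwise $\mathcal J$ omits two whole groups, say $i$ and $j$, and contains every other sensor. Then (8) gives $z=t(x_i-x_j)+O(1/T)$ for some real $t$. The bound $\|Gz\|\le1$ gives $|t|\,\|w_i-w_j\|\le1+O(1/T)$.

In both cases the set $\{z:\|H_{\mathcal J}z\|\le1\}$ is bounded, which proves Assumption 2. The maximum of $v^\top z$ over this set is $(v^\top\Sigma_{\mathcal J}v)^{1/2}$. The implied constants depend only on the given points, so (4) holds for large $T$. ∎

Both converse theorems use the vectors $v_j$ defined by
$$v_j^\top(x_i-x_j)=\|w_i-w_j\|\qquad\text{for all }i.$$
By the triangle inequality, the maximum in (4) is at most one for $v=v_j$. Also, for every $z$,
$$v_j^\top(z-x_j)=\sum_i\lambda_i(z)\|w_i-w_j\|.\tag{9}$$
Finally, note that $d_{tx}(ty)=t^2d_x(y)$.

*Proof of Theorem 2.* Let $x_j=w_j$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^n$. Its edge length is $D=\sqrt{2(n+1)/n}$. By Lemma 5, choose a system with $\sigma^2(v_j)\le1+\varepsilon$ for all $j$.

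Equation (9) reads $v_j^\top(z-x_j)=D(1-\lambda_j(z))$. Thus $v_j=-D\ell_j$, and these vectors sum to zero. For every $z$, the average of $v_j^\top(z-x_j)$ over $j$ is $Dn/(n+1)=\gamma$.

If $t\gamma>\delta$, it follows that no $z$ satisfies $|v_j^\top(z-tx_j)|\le\delta$ for all $j$. Apply part 2 of Lemma 1 to the states $tx_j$ and the vector $ty$, and let $t\downarrow\delta/\gamma$. This gives
$$\min_jr_{v_j}(f,\delta)\le\frac{\delta^2}{2\gamma^2}.$$
By Lemma 3, $u_{v_j}(\delta)\ge\delta^2/(2+2\varepsilon)$ for all $j$. The first claim follows. The second follows from the first and Theorem 1. ∎

## Appendix E: Proof of Theorem 3

The estimator below is in the spirit of the deepest regression fit [13].

Let $B$ be a $2\times m$ matrix whose kernel is the range of $H$. By Assumption 2, no nonzero vector with at most two nonzero entries lies in this range. The columns $b_i$ of $B$ are therefore pairwise linearly independent. Let $\hat x_{ij}$ solve the $n$ measurement equations that remain after deleting sensors $i$ and $j$.

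The rays through the vectors $\pm b_i$ cut the plane into closed sectors. Take the first sector, in a fixed order, that contains $By$. Write $By=c_ib_i+c_jb_j$, with the two terms on the bounding rays of this sector. Set $\tilde f(y)=\hat x_{ij}$. The residual $y-H\hat x_{ij}$ has entries $c_i$ and $c_j$ at positions $i$ and $j$, and vanishes elsewhere.

Let $l\notin\{i,j\}$, and let $\pi$ be a nonzero linear form that vanishes on $b_l$. It does not change sign on the sector. Hence there is $t\in[0,1]$ with
$$c_i\pi(b_i)=t\,\pi(By),\qquad c_j\pi(b_j)=(1-t)\,\pi(By).$$
The residual of $\hat x_{il}$ is supported on $\{i,l\}$, and its $i$th entry is $\pi(By)/\pi(b_i)$. The same holds with $j$ in place of $i$. So $t\hat x_{il}+(1-t)\hat x_{jl}$ and $\hat x_{ij}$ have equal residuals outside position $l$. By Assumption 2, they are equal.

Thus, for every $l$, including $l\in\{i,j\}$, the output is a convex combination of least squares estimates based on $m-2$ sensors other than $l$. For any $x$, each such estimate $z$ satisfies $|v^\top(z-x)|\le\sigma(v)\|(y-Hx)_{\mathcal M\setminus\{l\}}\|$. It follows that
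$$|v^\top(\tilde f(y)-x)|^2\le2\sigma^2(v)d_x(y).$$
Lemmas 1 and 3 complete the proof. ∎

## Appendix F: Proof of Lemma 6

The point $\alpha_1=\alpha_2=1/\sqrt2$, $\beta_1=\beta_2=0$ is feasible for $s$ close to one, and its objective value is $1/2$. Hence $\psi(\theta)\le1/2$.

Put
$$\omega=\frac{1-\theta}{\theta},\qquad \kappa=1-\theta(1-s^2)=\theta(\omega+s^2),\qquad K=\frac{(1-\kappa)(1-\theta)}{\kappa}.$$
Given the equality constraint, the strict constraint in (5) is equivalent to
$$1-\theta<\kappa\alpha_1^2+\kappa(\beta_1+\beta_2)^2-\beta_2^2.\tag{10}$$

*Lower bounds.* The case $\theta=1$ is trivial, so let $\theta<1$. Then $0<\kappa<1$, and
$$\kappa(\beta_1+\beta_2)^2-\beta_2^2\le\frac{\kappa\beta_1^2}{1-\kappa},$$
with equality when $\beta_2=\kappa\beta_1/(1-\kappa)$. Hence (10) implies $\alpha_1^2+\beta_1^2>\kappa\alpha_1^2+K$. By the Cauchy–Schwarz inequality,
$$(\sqrt2\,s\alpha_1+1-s)^2\le(\kappa\alpha_1^2+K)\Big(\frac{2s^2}{\kappa}+\frac{(1-s)^2}{K}\Big).$$
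The objective value $A$ of any feasible point therefore satisfies
$$\frac{1-\theta}{A}\le\frac{2s^2\omega}{\omega+s^2}+\frac{(1-s)(\omega+s^2)}{1+s}.\tag{11}$$
The right side increases with $\omega$, and $\omega<1$. At $\omega=1$, its two terms are at most $s$ and $1-s$ respectively. This gives $\psi(\theta)\ge1-\theta$.

The maximum of $s^2(1-s)/(1+s)$ on $[0,1]$ is $\varphi^{-5}$, attained at $s=1/\varphi$. So the right side of (11) is also at most $\varphi^{-5}+3\omega$. This gives
$$\psi(\theta)\ge\frac{1-\theta}{\varphi^{-5}+3\omega}.\tag{12}$$

*Upper bound.* If $1-\theta>1/20$, then $\psi(\theta)\le1/2<\varphi^5(1-\theta)$. Otherwise take
$$s=1/\varphi,\qquad\alpha_1=0,\qquad\beta_2=\frac{\kappa\beta_1}{1-\kappa},\qquad\beta_1^2\downarrow K.\tag{13}$$
Then (10) holds. Here $0.38<\kappa<0.42$, so $1-\theta<\kappa(1-\kappa)$. Consequently $\beta_1+\beta_2=\beta_1/(1-\kappa)<1$ near the limit, and the equality constraint determines $\alpha_2>0$. The objective tends to
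$$\frac{K}{(1-s)^2}=\frac{(1-\theta)(1+s)}{(1-s)(\omega+s^2)}\le\varphi^5(1-\theta).$$
Together with (12), this also proves the limit. ∎

## Appendix G: Proof of Theorem 4

### A. Supporting Lemma

**Lemma 7.** Let $1/2<\theta<1$. Let $x_j$ and $w_j$ be finitely many points of two Euclidean spaces with $\|x_i-x_j\|\le\|w_i-w_j\|$ for all $i,j$. There is a probability vector $\lambda$ such that, for all $j$,
$$\sqrt{\psi(\theta)}\sum_i\lambda_i\|w_i-w_j\|\le\|w_j\|,\qquad\theta\Big\|\sum_i\lambda_ix_i-x_j\Big\|^2\le\|w_j\|^2.$$

*Proof.* Write $\psi=\psi(\theta)$, $\rho_j=\|w_j\|$ and $D_{ij}=\|w_i-w_j\|$. Let $x_\lambda$ and $w_\lambda$ denote means under $\lambda$. If some $\rho_i=0$, put all the weight on $i$. So assume that all $\rho_j>0$.

Each required inequality is convex in $\lambda$. Any nonnegative weights on the first family of inequalities are a multiple of $(\mu_j\rho_j)_j$ for some probability vector $\mu$. By the minimax theorem stated in Appendix B, it suffices to find, for any probability vectors $\mu$ and $\nu$, one $\lambda$ such that
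$$\sqrt\psi\sum_{i,j}\lambda_i\mu_j\rho_jD_{ij}\le\sum_j\mu_j\rho_j^2,\qquad\theta\sum_j\nu_j\|x_\lambda-x_j\|^2\le\sum_j\nu_j\rho_j^2.\tag{14}$$

Let $\alpha_1,\alpha_2\ge0$ be given by
$$\alpha_1^2=\sum_j\mu_j\|w_j-w_\mu\|^2,\qquad\alpha_2^2=\sum_j\nu_j\|w_j-w_\nu\|^2.$$
Choose $0\le\beta_1\le\|w_\mu\|$ and $0\le\beta_2\le\|w_\nu\|$ with $\beta_1+\beta_2=\|w_\mu-w_\nu\|$. The right sides in (14) are at least $\alpha_1^2+\beta_1^2$ and $\alpha_2^2+\beta_2^2$ respectively. Moreover,
$$\sum_{i,j}\mu_i\nu_jD_{ij}^2=\alpha_1^2+\alpha_2^2+(\beta_1+\beta_2)^2.$$
If this sum is zero, $\lambda=\mu$ satisfies (14). Otherwise rescale all points so that it equals one.

We take $\lambda=s\mu+(1-s)\nu$ with $s\in[0,1]$. Since $\sum_{i,j}\mu_i\mu_jD_{ij}^2=2\alpha_1^2$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}\lambda_i\mu_j\rho_jD_{ij}\le\Big(\sum_j\mu_j\rho_j^2\Big)^{1/2}\big(\sqrt2\,s\alpha_1+1-s\big).$$
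The first inequality in (14) thus holds if
$$\psi\,(\sqrt2\,s\alpha_1+1-s)^2\le\alpha_1^2+\beta_1^2.\tag{15}$$

Next let
$$c=\sum_j\nu_j\|x_j-x_\nu\|^2=\tfrac12\sum_{i,j}\nu_i\nu_j\|x_i-x_j\|^2.$$
The hypothesis gives $c\le\alpha_2^2$. It also gives $c+\|x_\mu-x_\nu\|^2\le\sum_{i,j}\mu_i\nu_j\|x_i-x_j\|^2\le1$. Hence
$$\sum_j\nu_j\|x_\lambda-x_j\|^2=c+s^2\|x_\mu-x_\nu\|^2\le\alpha_2^2+s^2(1-\alpha_2^2).$$
The second inequality in (14) thus holds if
$$\theta\big(\alpha_2^2+s^2(1-\alpha_2^2)\big)\le\alpha_2^2+\beta_2^2.\tag{16}$$

Condition (16) holds at $s=0$. Let $s^*$ be the largest $s\in[0,1]$ at which it holds. If $s^*=1$, then (15) holds at $s^*$ because $\psi\le1/2$. If $s^*<1$, every $s\in(s^*,1)$ gives a feasible point of (5), and so satisfies (15) by the definition of $\psi$. By continuity, (15) holds at $s^*$. In both cases $s=s^*$ yields (14). ∎

### B. Achievability

Fix $y$. To each explanation $(x,w,\mathcal I)$, assign the compact convex set of points $z$ such that
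$$\theta\|z-x\|^2\le\bar\sigma^2\|w\|^2\quad\text{and}\quad\psi(\theta)|v^\top(z-x)|^2\le\sigma^2(v)\|w\|^2\ \text{ for all }v.$$
Take finitely many explanations. By Lemma 2, the points $x_j/\bar\sigma$ and $w_j$ satisfy the hypothesis of Lemma 7. With the resulting $\lambda$, the point $z=\sum_i\lambda_ix_i$ meets the first condition for each $j$. It also meets the second, because Lemma 2 gives $|v^\top(z-x_j)|\le\sigma(v)\sum_i\lambda_i\|w_i-w_j\|$.

By compactness, all the sets have a common point. Select the common point of least norm, which is a Borel function of $y$ as in Appendix C. By Lemmas 1 and 3, the resulting estimator has
$$\eta(f)\ge\psi(\theta),\qquad r(f,\delta)\ge\frac{\theta\delta^2}{2\bar\sigma^2}.$$
For unit $v$ we have $u(\delta)\le u_v(\delta)$, so $u(\delta)\le\delta^2/(2\bar\sigma^2)$. This proves part 1.

Letting $\theta\uparrow1$ also gives the normalization needed for the converse:
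$$u(\delta)=\frac{\delta^2}{2\bar\sigma^2}.\tag{17}$$
The upper bound in (17) is [4, Lemma 7]. The lower bound can also be obtained directly from Lemma 2 and Kirszbraun's theorem.

### C. Upper Bound

Choose a feasible point of (5) with objective below $\psi(\theta)+\varepsilon$. The first constraint is strict, so a small perturbation makes $\alpha_1,\alpha_2>0$. That constraint also forces $\alpha_2<1$. If $\sqrt2\alpha_1>1$, the objective is at least $1/2$, and we use the point of value $1/2$ from Appendix F instead. So we may assume $\sqrt2\alpha_1\le1$.

For an integer $N\ge1$, put
$$h=\sqrt{1-\alpha_2^2},\qquad R_1=\sqrt2\,s\alpha_1(1-1/N)+1-s,\qquad R_2=\sqrt{\alpha_2^2+s^2h^2}.$$
Take $N$ large and $L>1$ close to one, so that
$$L^3(\alpha_1^2+\beta_1^2)<(\psi(\theta)+\varepsilon)R_1^2,\qquad L^3(\alpha_2^2+\beta_2^2)<\theta R_2^2.\tag{18}$$

*The system.* Let $b_0,b_*,b_1,\dots,b_N$ be orthonormal vectors, and define
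$$w_i=\alpha_1b_i+\beta_1b_0\quad(1\le i\le N),\qquad w_\pm=\pm\alpha_2b_*-\beta_2b_0.$$
Then $\|w_i-w_j\|=\sqrt2\alpha_1$ for distinct $i,j\le N$. Also $\|w_i-w_\pm\|=1$ and $\|w_+-w_-\|=2\alpha_2$.

Let $n=N+1$. In $\mathbb R^n=\mathbb R\times\mathbb R\times\mathbb R^{N-1}$, take
$$x_\pm=(\pm\alpha_2,0,0),\qquad x_i=(0,h,\xi_i),$$
where $\xi_1,\dots,\xi_N$ are affinely independent. These $n+1$ states are affinely independent. As the $\xi_i$ shrink to zero, the largest ratio of a distance between states to the corresponding distance between noise vectors tends to one.

Fix sufficiently small $\xi_i$, and define $v_1,\dots,v_N$ as in Appendix D. Lemma 5 then gives a system and a vector $y$ with $\bar\sigma^2\le L$ and $\sigma^2(v_i)\le L$ for all $i$.

*Every estimate makes one of two errors.* Given $z\in\mathbb R^n$, put $S=\sum_{i=1}^N\lambda_i(z)$. The second coordinate of $z$ is $Sh$. If $S\ge s$, then
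$$\max_\pm\|z-x_\pm\|^2\ge\|z\|^2+\alpha_2^2\ge R_2^2.$$
If $S\le s$, then (9) and $\sqrt2\alpha_1\le1$ give
$$\frac1N\sum_{i=1}^Nv_i^\top(z-x_i)=\sqrt2\,S\alpha_1(1-1/N)+1-S\ge R_1.$$

*Conclusion.* Suppose $r(f,\delta)\ge\theta u(\delta)$. Put $t=L\delta/R_2$ and $\delta'=\delta R_1/R_2$, so that $tR_2>\delta$ and $tR_1>\delta'$. Apply the two cases above to $z/t$. They show that no $z$ satisfies both $\|z-tx_\pm\|\le\delta$ and $|v_i^\top(z-tx_i)|\le\delta'$ for all $i$.

Now apply part 2 of Lemma 1 with the vector $ty$, and use (17) and Lemma 3. Either
$$r(f,\delta)\le\frac{t^2(\alpha_2^2+\beta_2^2)}2\le\frac{L^3(\alpha_2^2+\beta_2^2)}{R_2^2}\,u(\delta),$$
or, for some $i$,
$$r_{v_i}(f,\delta')\le\frac{t^2(\alpha_1^2+\beta_1^2)}2\le\frac{L^3(\alpha_1^2+\beta_1^2)}{R_1^2}\,u_{v_i}(\delta').$$
By (18), the first alternative contradicts $r(f,\delta)\ge\theta u(\delta)$. The second gives $\eta(f)\le\psi(\theta)+\varepsilon$. This proves part 2.

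For part 3, we have $\psi(1)=0$, and we use the feasible points (13). They have $\alpha_1=0$ and $0<\alpha_2<1$. Since $R_1=1-s$ does not depend on $N$, we may take $N=1$. The three noise vectors are distinct, so the construction applies with $n=2$. In this case $v_1=(0,-1/h)^\top$, which is a multiple of the second coordinate vector. ∎
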